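# The Limits of Information Reduction for Dual Bounds on the Value of Frictionless Natural Gas Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural gas storage heuristics are benchmarked against dual upper bounds whose penalties come from an approximate value function. Lai, Margot, and Secomandi make this function computable by keeping a single price in its state, and suggest keeping more as a refinement. We determine how much this refinement can guarantee. We consider frictionless storage that takes $K$ stages to fill, and forward curve models with returns that are independent over time, such as the multidimensional Black model. We construct an approximation in the $k$ nearest prices whose dual bound is at most $1+(K-1)/k$ times the value of storage. With equal injection and withdrawal capacities and at least $2K+k-1$ stages, this constant is exact: no advance choice of $k$ maturities per stage lowers it, even if the best function of their prices is used on every instance. Within the Black model, the best constant valid for all horizons is at least $\max\{K/k,\,1+(K-1)/(3k)\}$. If storage can be emptied in one stage, a bounded ratio still needs order $K$ variables when these are arbitrary continuous statistics of the curve fixed in advance, or linear factors of log prices tailored to the instance. Finally, we give Black instances on which the perfect information bound is nearly exact and the dual bound of Lai et al. exceeds it by a factor of order $K$, contrary to the ordering that they expected.

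## 1. Introduction

The value of a natural gas storage contract is the optimal value of a Markov decision process whose state contains an entire forward curve. This process is too large to solve, so merchants use heuristics, and judging a heuristic requires an upper bound. Lai et al. [5] obtain one in two steps. They first solve an approximate dynamic programming (ADP) model whose only price state is the spot price, a step that they call information reduction. They then use its value function to penalize a decision maker with perfect foresight, following Brown et al. [2]. On their instances, the resulting dual upper bound (DUB) is typically within a few percent of the best policy.

Their paper leaves two questions open. Its Remark 6 points out that more prices could be kept in the state, at a higher computational cost, but does not say what this would achieve. Its §4 expects DUB to be tighter than the perfect information upper bound (PIUB), but notes that no structural comparison is available. We answer both questions in the worst case, for storage without trading costs or fuel losses and price models with returns that are independent over time.

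First, we find the exact power of $k$ prices. Let $K$ be the number of stages needed to fill the facility. We build an approximation from the $k$ nearest prices whose dual bound is within a factor $1+(K-1)/k$ of the value of storage. For equal capacities and at least $2K+k-1$ stages, we show that no other advance choice of $k$ maturities, and no other function of their prices, has a better guarantee. Thus, in this setting, guaranteeing a relative gap of $\epsilon$ over long horizons takes exactly $\lceil (K-1)/\epsilon\rceil$ prices. The obstruction is that the decision maker can use a discarded price to hide her foresight from the penalty. Table 1 also lists our extensions to the Black model and to other state variables.

Table 1: Worst-Case Ratio of the Best Dual Bound with $k$ Price Variables to the Value of Frictionless Storage. Lower Bounds Require Enough Stages.

| Variables | Chosen | Price models | Withdrawal capacity | Ratio | Theorem |
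|---|---|---|---|---|---|
| Nearest maturities | In advance | Independent returns | At least that of injection | $\leqslant 1+\frac{K-1}{k}$ | 1 |
| Any maturities | In advance | Independent returns | Equal to that of injection | $\geqslant 1+\frac{K-1}{k}$ | 2 |
| Any maturities | In advance | Black | Equal to that of injection | $\geqslant\max\{\frac Kk,1+\frac{K-1}{3k}\}$ | 3 |
| Continuous statistics | In advance | Independent returns | Unrestricted | $\geqslant \frac{K}{4k+9}$ | 4 |
| Log-linear factors | For the instance | Black, uneven maturities | Unrestricted | $\geqslant \frac{K}{5k}$ | 5 |
| Log-linear factors | For the instance | Black | Unrestricted | $\geqslant \frac14\sqrt{K/k}$ | 5 |

Second, we show that DUB need not improve on PIUB. For every fixed volatility, there are two-season Black instances on which DUB exceeds PIUB by a factor of order $K$. With large volatility the factor is asymptotically at least $(K+1)/2$. The ordering therefore fails with four stages, the shortest horizon on which the ADP model can be inexact.

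The closest work is that of Nadarajah et al. [9], who place the ADP model in a family of relaxations of approximate linear programs and compute dual bounds from low-dimensional value functions, and Secomandi [11], who develops inexpensive dual bounds for storage. For $k=1$ our construction reduces to the familiar linear penalty that is ideal when capacities never bind, and we claim no novelty for that case of Theorem 1. We are not aware of an earlier ratio guarantee that improves with $k$, or of a lower bound that covers all approximations of a given dimension.

Desai et al. [3] optimize a dual bound over a given basis, and Soheili et al. [13] develop a more scalable alternative. Our lower bounds limit such optimization whenever the basis depends only on the retained variables. They do not apply to bases that involve the whole curve, such as those of Nadarajah et al. [10]. Balseiro and Brown [1] use penalties to prove policy guarantees in other problems.

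We borrow several ideas. Averaging over shifted windows comes from the online control algorithm of Lin et al. [7]. Hiding one sign by multiplying it by another is the one-time pad (Shannon [12]). The use of the Borsuk–Ulam theorem against continuous statistics follows DeVore et al. [4]. The last estimate in §6 is of the type established by Latała [6], and we prove the version that we need.

We set up the problem in §2 and prove the guarantee in §3. Lower bounds for retained maturities are in §4, and those for other variables in §5. We compare DUB and PIUB in §6 and conclude in §7.

## 2. Valuation Problem and Dual Bounds

In this section, we define the storage problem and the class of bounds that we study, and prove two lemmas.

Trading occurs in stages $0,\ldots,N-1$, at maturities $0=T_0<\cdots<T_{N-1}$. The stage $i$ futures price for maturity $j\geqslant i$ is $F_{i,j}$, the forward curve is $\mathbf F_i$, and the spot price is $s_i:=F_{i,i}$. We set $s_N:=0$ and take the discount factor to be one.

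We normalize the injection capacity to $1$. The withdrawal capacity is $C\geqslant1$, and the maximum inventory is an integer $K\geqslant2$. A *feasible path* $x=(x_0,\ldots,x_N)$ satisfies $x_0=0$, $x_i\in[0,K]$, and $a_i:=x_i-x_{i+1}\in[-1,C]$. Its reward is

$$r(x):=\sum_{i=0}^{N-1}a_is_i=\sum_{i=1}^{N}x_i(s_i-s_{i-1}).\tag{1}$$

A price model has *independent returns* if there are independent shocks, one for each stage $i\geqslant1$, and each ratio $F_{i,j}/F_{i-1,j}$ is a positive function of shock $i$ with mean one. All our models are of this kind. We write $\mathcal F_i$ for the information in the first $i$ shocks and $\mathbb E_i$ for expectation given $\mathcal F_i$. A *policy* is a random feasible path in which each $x_{i+1}$ is $\mathcal F_i$-measurable. The value of storage, $V$, is the maximum of $\mathbb E\,r(x)$ over policies.

For a centered Gaussian variable $X$, let $\mathsf e(X):=\exp(X-\operatorname{Var}X/2)$. The multidimensional Black model is

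$$F_{i,j}=F_{0,j}\,\mathsf e\big(\sigma_jZ_j(T_i)\big),$$

where the $Z_j$ are standard Brownian motions with constant correlations. Except in Theorem 5, volatilities are positive and $T_i=i$.

A *reduction* is a sequence of maps $\phi_i$ from forward curves to $\mathbb R^k$. An *approximation* based on it is a sequence of Borel functions $U_i(x,\phi_i(\mathbf F_i))$, $1\leqslant i<N$, that are continuous in $x$ and satisfy $\mathbb E\sup_x|U_i|<\infty$. It may depend on the price model in any way. Its penalties and dual bound are

$$p_i(x):=U_i(x,\phi_i(\mathbf F_i))-\mathbb E_{i-1}U_i(x,\phi_i(\mathbf F_i)),$$

$$\mathrm{DUB}(U):=\mathbb E\max_{x\text{ feasible}}\Big[r(x)-\sum_{i=1}^{N-1}p_i(x_i)\Big].\tag{2}$$

The choice $U=0$ gives PIUB.

**Remark 1 (Definition of DUB).** Expression (2) is the expected optimal value of the penalized program (49)-(50) in [5], which is the quantity covered by the weak duality of [2]. Display (52) of the working paper [5] leaves the penalties out of the final sum. We keep them.

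The first lemma extends weak duality to some paths that use foresight. Applied to an optimal policy, it gives $V\leqslant\mathrm{DUB}(U)$.

**Lemma 1 (Unpenalized foresight).** *Let $x$ be a random feasible path that may depend on all the shocks.*

*(a) If $\mathbb E\,p_i(x_i)=0$ for every $i$, then $\mathrm{DUB}(U)\geqslant\mathbb E\,r(x)$.*

*(b) Suppose that $\phi_i(\mathbf F_i)=g(W,Y)$, where $W$ is $\mathcal F_{i-1}$-measurable, $Y$ is a function of shock $i$, and $Y$ is independent of $(x_i,W)$. Then $\mathbb E\,p_i(x_i)=0$. In particular, this holds if $x_i$ depends only on shocks other than shock $i$.*

**Proof.** Part (a) follows by evaluating the maximand in (2) at $x$. For (b), let $h(y,w):=\mathbb E\,U_i(y,g(w,Y))$. Then $p_i(y)=U_i(y,g(W,Y))-h(y,W)$, and independence gives $\mathbb E\,U_i(x_i,g(W,Y))=\mathbb E\,h(x_i,W)$. For the last claim, take $W=\mathbf F_{i-1}$ and let $Y$ be shock $i$. □

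**Lemma 2 (Shadow prices).** *If $\lambda$ is a nonnegative supermartingale, then every policy satisfies $\mathbb E\,r(x)\leqslant\mathbb E\sum_i a_i(s_i-\lambda_i)$. Equality holds if $\lambda$ is a martingale and $x_N=0$.*

**Proof.** We have $\sum_ia_i\lambda_i=\sum_{i=1}^{N-1}x_i(\lambda_i-\lambda_{i-1})-x_N\lambda_{N-1}$. Take expectations, using that $x_i$ is nonnegative, bounded, and $\mathcal F_{i-1}$-measurable. □

## 3. Window Model

In this section, we construct an approximation with a ratio guarantee. It averages the value functions of short contracts that may be filled at once when they open and emptied at once when they close.

For $w=1,\ldots,N+k-1$, let $b:=\max\{w-k,0\}$ and $t:=\min\{w,N\}$. Window $w$ controls the inventories with indices in $J_w:=\{b+1,\ldots,t\}$. It buys $y_{b+1}\in\mathcal Y_b$ in stage $b$, where $\mathcal Y_0:=[0,1]$ and $\mathcal Y_b:=[0,K]$ for $b>0$. It then obeys the usual constraints, and sells $y_t$ at price $s_t$. Its reward is $\sum_{i\in J_w}y_i(s_i-s_{i-1})$, and its dynamic program is

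$$
\begin{aligned}
W_t^w(y)&:=ys_t,\\
W_i^w(y)&:=\max_{y'\in[0,K]\cap[y-C,\,y+1]}\big\{(y-y')s_i+\mathbb E_iW_{i+1}^w(y')\big\},\qquad b<i<t,\\
W^w&:=\mathbb E\max_{y\in\mathcal Y_b}\big\{-ys_b+\mathbb E_bW_{b+1}^w(y)\big\}.
\end{aligned}
$$

Because returns are independent, $W_i^w$ depends on prices only through $F_{i,i},\ldots,F_{i,\min\{t,N-1\}}$. It is continuous in $y$ and bounded by a multiple of the sum of these prices. Index $i$ belongs to exactly the $k$ windows $w=i,\ldots,i+k-1$. Hence

$$U_i^{\mathrm{win}}:=\frac1k\sum_{w=i}^{i+k-1}W_i^w$$

is an approximation based on the $k$ nearest prices, the spot price included.

**Theorem 1 (Guarantee).** *For every model with independent returns, every $C\geqslant1$, and every $k\geqslant1$,*

$$V\leqslant\mathrm{DUB}(U^{\mathrm{win}})\leqslant\frac1k\sum_wW^w\leqslant\Big(1+\frac{K-1}{k}\Big)V.$$

**Proof.** By (1), and since $W_N^w=0$, the penalized reward of a feasible path $x$ is $1/k$ times the sum over $w$ of

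$$\sum_{i\in J_w}\big[x_i(s_i-s_{i-1})-W_i^w(x_i)+(\mathbb E_{i-1}W_i^w)(x_i)\big].$$

This expression rearranges to

$$\big[-x_{b+1}s_b+(\mathbb E_bW_{b+1}^w)(x_{b+1})\big]+\sum_{b<i<t}\big[a_is_i+(\mathbb E_iW_{i+1}^w)(x_{i+1})-W_i^w(x_i)\big].$$

Each term in the last sum is nonpositive, and $x_{b+1}\in\mathcal Y_b$. Maximizing over $x$ and taking expectations gives the second inequality.

For the third, let $y^w$ be an optimal policy of window $w$, extended by zero outside $J_w$, and define

$$z_i:=\frac{1}{K+k-1}\sum_wy_i^w.$$

Then $z_0=0$, $z_1\leqslant k/(K+k-1)\leqslant1$, and $0\leqslant z_i\leqslant kK/(K+k-1)\leqslant K$. Between indices $i\geqslant1$ and $i+1$, one window opens, one closes, and $k-1$ continue. Therefore

$$-C\leqslant-\frac{K+(k-1)C}{K+k-1}\leqslant z_{i+1}-z_i\leqslant\frac{K+(k-1)}{K+k-1}=1.$$

Thus $z$ is a policy, and by (1) its expected reward is $\sum_wW^w/(K+k-1)$. □

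## 4. Lower Bounds for Retained Maturities

In this section, we show that Theorem 1 cannot be improved by retaining other maturities or by using their prices more skillfully. We set $C=1$. A *selection* consists of sets $B_i\subseteq\{i,\ldots,N-1\}$ with at most $k$ elements. It defines the reduction $\phi_i(\mathbf F_i)=(F_{i,j})_{j\in B_i}$.

For $\eta\in(0,1)$, let $G^\eta$ equal $\eta$ with probability $1/(1+\eta)$ and $1/\eta$ otherwise. Then $\mathbb E\,G^\eta=1$ and $\mathbb E|G^\eta-1|=2(1-\eta)/(1+\eta)$.

**Theorem 2 (Exactness).** *Let $C=1$, $N\geqslant2K+k-1$, and $\eta\in(0,1)$. For every selection there is a four-scenario model with independent returns and $V>0$ on which every approximation based on this selection satisfies*

$$\mathrm{DUB}(U)\geqslant\Big(1+\frac{1-\eta}{1+\eta}\cdot\frac{K-1}{k}\Big)V.$$

**Proof.** *The instance.* Set $L:=K$. Enlarge $B_L$ to a set $B=\{j_1<\cdots<j_k\}\subseteq\{L,\ldots,N-1\}$. At least $K-1$ stages from $L$ onward lie outside $B$. Put $\theta_{j_m}:=(-1)^{k-m}$.

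Shock $1$ is a fair sign $\xi$, shock $L$ is $G^\eta$, and the other shocks are trivial. Let $R_0:=1$ and $R_i:=1+\xi/2$ for $i\geqslant1$. Let $G_i:=1$ for $i<L$ and $G_i:=G^\eta$ for $i\geqslant L$. Then $M_i:=G_iR_i$ is a martingale. Define

$$F_{i,j}:=\begin{cases}(1+\theta_j/2)\,G_i,&j\in B,\\ M_i,&j\notin B.\end{cases}$$

*The value.* Lemma 2 with $\lambda=M$ gives

$$V\leqslant\sum_{j\in B}\mathbb E|s_j-M_j|=\frac12\sum_{j\in B}\mathbb E|\theta_j-\xi|=\frac k2.$$

The *alternating schedule* takes action $\theta_j$ in each stage $j\in B$. If $k$ is odd, it first buys one unit in stage $0$. It holds at most one unit, ends empty, and earns $k/2$ in expectation. Hence $V=k/2$.

*A path with foresight.* Let $\chi:=\operatorname{sign}(G^\eta-1)$ and $A:=\{\xi\chi=1\}$. Follow the alternating schedule. On $A$, also buy one unit in each of stages $1,\ldots,K-1$, and sell these units in $K-1$ stages from $L$ onward that lie outside $B$. The two sets of trades use different stages and together hold at most $K$ units, so this path is feasible.

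The retained prices in stage $L$ are functions of $G^\eta$. The event $A$ is independent of $G^\eta$, because $\xi$ is an independent fair sign. For $i\neq L$, the inventory $x_i$ does not depend on shock $i$. By Lemma 1, all penalties have mean zero, whatever $U$ is.

Each additional unit earns

$$\mathbb E\Big[\frac{1+\xi\chi}{2}\Big(1+\frac\xi2\Big)(G^\eta-1)\Big]=\frac14\,\mathbb E|G^\eta-1|=\frac{1-\eta}{2(1+\eta)}.$$

Adding $K-1$ such amounts to $k/2$ proves the claim. □

Letting $\eta\to0$ matches Theorem 1 for every $K$ and $k$. In this instance a deterministic schedule is optimal, so the entire gap between the intrinsic value and the dual bound is due to the bound.

The same mechanism operates in the Black model. Let $\Phi$ be the standard normal distribution function and $\psi(\sigma):=2\Phi(\sigma/2)-1$, which increases to $1$ with $\sigma$.

**Theorem 3 (Black model).** *Let $C=1$ and fix $K$, $k$, $\sigma>0$, and $\epsilon>0$. For all sufficiently large $N$ and every selection, there are two-factor Black models, with $V>0$ and volatilities in $[\sigma,\sigma+\epsilon]$, on which every approximation based on this selection satisfies, respectively,*

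*(a) $\mathrm{DUB}(U)\geqslant(1-\epsilon)\,\psi(\sigma)\dfrac Kk\,V$, with a flat initial curve;*

*(b) $\mathrm{DUB}(U)\geqslant\Big(1+\psi(\sigma)\dfrac{K-1}{3k}\Big)V$.*

**Proof.** *The instance.* Set $L:=N-K-k$ and $t:=L-K\geqslant1$. Define $B\supseteq B_L$ and $\theta_j$ as before. Exactly $K$ stages from $L$ onward lie outside $B$. For independent Brownian motions $Z,Z'$ and a small $\tau>0$, let

$$G_i:=\mathsf e(\sigma Z(i)),\qquad R_i:=\mathsf e(\tau Z'(i)),\qquad M_i:=G_iR_i,\qquad \omega:=\tau\sqrt t,\qquad\zeta:=Z'(t)/\sqrt t.$$

Put $F_{i,j}:=(1+\alpha\omega\theta_j)G_i$ for $j\in B$ and $F_{i,j}:=M_i$ otherwise. We take $\alpha=0$ in (a) and $\alpha=3/2$ in (b).

Below, $o(1)$ denotes terms that vanish when first $\tau\to0$ and then $N\to\infty$, uniformly in $B$. Since $N-t=2K+k$ is fixed,

$$\mathbb E\,|R_j-1-\omega\zeta|=\omega\,o(1),\qquad t\leqslant j<N.\tag{3}$$

Lemma 2 therefore gives

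$$V\leqslant k\omega\big(\mathbb E|\alpha-\zeta|+o(1)\big).\tag{4}$$

Also $V>0$, because the option to buy in stage $j_1-1$ and sell in stage $j_1$ is in the money with positive probability.

*A hidden bet.* Let $Y:=G_L/G_{L-1}$, $\chi:=\operatorname{sign}(Y-1)$, $\xi:=\operatorname{sign}\zeta$, and $A:=\{\xi\chi=1\}$. Let $D$ be an event determined by $|\zeta|$. The pair $(1_D,1_A)$ is independent of the whole process $G$.

For $q\leqslant K$, a *bet of size $q$ on $D$* trades only on $D\cap A$. It buys one unit in each of stages $L-q,\ldots,L-1$, and sells these units in $q$ stages from $L$ onward that lie outside $B$. Its reward is $\sum_ix_i(M_i-M_{i-1})$. For $i\neq L$, $x_i$ does not depend on shock $i$, so only the term $i=L$ has nonzero mean. Integrate out $G_{L-1}$ and the increments of $Z'$ after $t$, and use $\mathbb E|Y-1|=2\psi(\sigma)$ and (3). The expected reward is

$$\frac q2\,\mathbb E\big[1_D(1+\xi\chi)R_t(Y-1)\big]=q\,\psi(\sigma)\,\mathbb E[1_D\xi R_t]=q\,\psi(\sigma)\,\omega\big(\mathbb E[1_D|\zeta|]+o(1)\big).\tag{5}$$

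(a) Use a bet of size $K$ on the sure event. The retained prices in stage $L$ are functions of $(G_{L-1},Y)$, and $Y$ is independent of $(x_L,G_{L-1})$. So Lemma 1 applies in every stage. Compare (5) with (4).

(b) Let $D:=\{|\zeta|\leqslant3/2\}$ and let $x^\circ$ be an optimal policy. Replacing $x_i^\circ$ by $\min\{x_i^\circ,(i-t)^+\}$ preserves feasibility. It changes only terms of the second sum in (1) with $i<L$, which have mean zero. We may thus assume that $x_i^\circ=0$ for $i\leqslant t$.

Outside $D$, follow $x^\circ$. On $D$, follow the alternating schedule, making any initial purchase in stage $t$, and add a bet of size $K-1$. This path is feasible, and Lemma 1(b) applies for $i\neq L$. In stage $L$, the penalty has mean zero on the complement of $D$, because $D$ and $x_L^\circ$ are $\mathcal F_{L-1}$-measurable. It also has mean zero on $D$. Indeed, there $x_L$ is a function of $1_A$, and each $p_L(y)$ is a centered function of $G$.

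Both $1_Dx^\circ$ and the alternating schedule restricted to $D$ are policies. On $D$ we have $|\alpha\theta_j-\zeta|=\alpha-\theta_j\zeta$. By Lemma 2 and (3), the first policy earns at most $k\omega(\alpha\mathbb P(D)+o(1))$, and the second earns $k\omega(\alpha\mathbb P(D)+o(1))$. Hence, by (5),

$$\mathrm{DUB}(U)-V\geqslant\omega\big((K-1)\psi(\sigma)\,\mathbb E[1_D|\zeta|]-o(1)\big).$$

Finally, $\mathbb E[1_D|\zeta|]=\sqrt{2/\pi}\,(1-e^{-9/8})>0.53$ and $\mathbb E|3/2-\zeta|<1.56$. Since $0.53/1.56>1/3$, the claim follows from (4). □

## 5. Lower Bounds for Other State Variables

One might replace individual prices with strips, principal components, or nonlinear summaries of the curve. In this section, we show that when $C=K$ two broad classes of such variables still need $k$ of order $K$ for a bounded ratio.

We use the Borsuk–Ulam theorem [8] in the following form: every continuous map from the unit sphere of a norm on $\mathbb R^{k+1}$ to $\mathbb R^k$ takes equal values at some pair of opposite points.

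**Theorem 4 (Continuous statistics).** *Let $C=K$ and $N\geqslant K+k+3$. For every reduction by continuous maps into $\mathbb R^k$ there is a four-scenario model with independent returns and $V>0$ on which every approximation based on this reduction satisfies $\mathrm{DUB}(U)\geqslant KV/(4k+9)$.*

**Proof.** Set $L:=N-k-3\geqslant K$ and fix a small $\eta>0$. Initial prices equal $3$ for maturities below $L$, $2$ for maturities $L$ and $N-1$, and $1$ for the $k+1$ maturities in between. By the Borsuk–Ulam theorem, there is a vector $w\in\mathbb R^{k+1}$, indexed by these middle maturities, with

$$\|w\|_\infty=1-\eta,\qquad\phi_L(2,\mathbf 1+w,2)=\phi_L(2,\mathbf 1-w,2).$$

Changing the sign of $w$ if needed, pick $j$ with $w_j=1-\eta$. Shock $L$ is a fair sign $\xi$ that moves the middle prices to $\mathbf 1+\xi w$. Shock $L+1$ multiplies the price of maturity $j$ by $G^\eta$. There are no other price changes. The initial curve rises at its end, so $V>0$.

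Let $\lambda_i:=3$ for $i<L$ and $\lambda_i:=\mathbb E_i\max\{2,s_j\}$ for $i\geqslant L$. Since $\mathbb E\max\{2,s_j\}\leqslant3$, this is a supermartingale. Moreover, $\lambda_i\geqslant s_i$ for every $i$. As $a_i\geqslant-1$, Lemma 2 gives

$$V\leqslant\sum_i\mathbb E(\lambda_i-s_i)\leqslant\sum_{i\geqslant L}(3-F_{0,i})=2k+4.$$

Now consider the path that does nothing if $\xi=-1$, and fills the facility in the first $K$ stages if $\xi=1$. It sells everything in stage $j$ if $G^\eta>1$, and in stage $N-1$ otherwise. The statistic $\phi_L(\mathbf F_L)$ is deterministic, so $p_L\equiv0$. For $i\neq L$, $x_i$ does not depend on shock $i$. By Lemma 1,

$$\mathrm{DUB}(U)\geqslant\frac K2\Big(\frac{4-\eta}{1+\eta}-3\Big).$$

The right side tends to $K/2$ as $\eta\to0$, and $K/(4k+8)>K/(4k+9)$. □

So far the instance was chosen after the variables. The next theorem reverses this order. A reduction is *log-linear* if $\phi_i(\mathbf F_i)=A_i\log\mathbf F_i$ for deterministic matrices $A_i$ with $k$ rows. This class covers all selections and all principal components of log prices.

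**Theorem 5 (Tailored factors).** *Let $C=K$ and fix $k$. There are Black models, with $V>0$ and some zero volatilities, on which every approximation based on any log-linear reduction satisfies, respectively,*

*(a) $\mathrm{DUB}(U)\geqslant KV/(5k)$, where maturities need not be evenly spaced;*

*(b) $\mathrm{DUB}(U)\geqslant\frac14\sqrt{K/k}\;V$, where $T_i=i$.*

**Proof.** *The instance.* We choose below the maturities, integers $n\geqslant5k$ and $0\leqslant m<K$, and a number $\vartheta$ such that

$$T_m<\vartheta<(1-2k/n)\,T_K.\tag{6}$$

Let $N:=K+n$. Each maturity $i<K$ has the deterministic price $K-i$. The other $n$ maturities have independent Brownian motions, volatility $\sigma$, and initial price $f:=e^{-\sigma^2\vartheta/2}$. Here $o(1)$ refers to $\sigma\to\infty$. The spread option between maturities $K$ and $K+1$ has positive value, so $V>0$.

*The value.* The first $K$ stages of a policy earn $-\sum_{i=1}^Kx_i\leqslant-x_{m+1}$. For $j\geqslant K$ we have $a_j\leqslant x_j\leqslant x_{m+1}+j-m-1$. Since $x_{m+1}$ is $\mathcal F_m$-measurable,

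$$V\leqslant K\,\mathbb E\Big(\sum_{j\geqslant K}F_{m,j}-1\Big)^++f\sum_{j\geqslant K}(j-m-1).$$

The expectation is at most $\sum_{j\geqslant K}\mathbb E[F_{m,j};\,F_{m,j}>1/n]$. Under the measure with density $F_{m,j}/f$, the variable $\log F_{m,j}$ has mean $\sigma^2(T_m-\vartheta)/2$ and variance $\sigma^2T_m$. By (6), this sum is $f\,o(1)$. Thus

$$V\leqslant\frac{nf}{2}\big(2(K-m-1)+n-1+o(1)\big).\tag{7}$$

*What the penalties miss.* Fix any log-linear reduction. Let $Z$ be the vector of the $n$ Brownian motions and $\Delta_i:=Z(T_i)-Z(T_{i-1})$. For $i\leqslant K$, $\phi_i(\mathbf F_i)$ is a function of $P_iZ(T_i)$, where $P_i$ is an orthogonal projection of rank at most $k$. Define the independent Gaussian vectors

$$H:=\sum_{i=1}^K(I-P_i)\Delta_i,\qquad H':=\sum_{i=1}^KP_i\Delta_i.$$

For $i\leqslant K$, $P_i\Delta_i$ is independent of $(H,Z(T_{i-1}))$. Shocks after stage $K$ do not enter $H$. By Lemma 1, any path that is a function of $H$ has penalties with mean zero.

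We have $\sum_j\operatorname{Var}H'_j\leqslant kT_K$. Hence the set $S:=\{j:\operatorname{Var}H'_j\leqslant2kT_K/n\}$ has at least $n/2$ elements. Since $H+H'=Z(T_K)$, distinct $j,l\in S$ satisfy

$$v_j:=\operatorname{Var}H_j\geqslant(1-2k/n)T_K,\qquad d_{jl}:=\operatorname{Var}(H_j-H_l)\geqslant2T_K-\frac{8kT_K}{n}\geqslant\frac{2T_K}{5}.\tag{8}$$

*A path with foresight.* Let $\Gamma_j:=\mathbb E[s_j\mid H]=f\,\mathsf e(\sigma H_j)$. If $\max_{j\in S}\Gamma_j>K$, fill the facility in the first $K$ stages and sell everything in a maximizing stage. Filling costs at most $K^2$, so

$$\mathrm{DUB}(U)\geqslant K\,\mathbb E\big(\max_{j\in S}\Gamma_j-K\big)^+.$$

Let $Q_j$ have density $\Gamma_j/f$. Under $Q_j$, $\log\Gamma_j$ is normal with mean $\sigma^2(v_j-\vartheta)/2$ and variance $\sigma^2v_j$. Likewise, $\log(\Gamma_j/\Gamma_l)$ is normal with mean $\sigma^2d_{jl}/2$ and variance $\sigma^2d_{jl}$. By (6) and (8), the disjoint events

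$$E_j:=\{\Gamma_j>\sigma K,\ \ \Gamma_j>\Gamma_l\text{ for all }l\in S\setminus\{j\}\},\qquad j\in S,$$

satisfy $Q_j(E_j)\to1$, uniformly over reductions. Therefore

$$\mathrm{DUB}(U)\geqslant K(1-1/\sigma)f\sum_{j\in S}Q_j(E_j)\geqslant(1-o(1))\frac{Knf}{2}.$$

Together with (7), this gives

$$\frac{\mathrm{DUB}(U)}{V}\geqslant\frac{(1-o(1))\,K}{2(K-m-1)+n-1}.\tag{9}$$

(a) Take $n=5k$, $m=K-1$, and maturities with $T_K=2T_{K-1}$. Then (6) can be met, and the denominator in (9) is $5k-1$.

(b) The claim is trivial if $K\leqslant16k$. Otherwise take $n=\lceil2\sqrt{kK}\rceil\geqslant5k$, and let $m$ be the largest integer strictly below $K(1-2k/n)$. Then $K-m-1\leqslant2kK/n$, so the denominator in (9) is strictly less than $4\sqrt{kK}$.

In both cases a sufficiently large $\sigma$ completes the proof. □

**Remark 2 (Small frictions).** Trading costs and fuel losses can only lower $V$. On a fixed instance, their effect on the expected reward of a feasible path vanishes uniformly as they tend to zero. The ratios in Theorems 2-5 therefore persist, up to an arbitrarily small loss, under sufficiently small frictions. We do not claim the ratio of Theorem 1 when frictions are present.

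## 6. ADP Model and Perfect Information

In this section, we study the particular approximation of [5]. It is defined by $U_N^{ADP}:=0$, the convention $F_{N-1,N}:=0$, and

$$U_i^{ADP}(x,s_i):=\mathbb E\Big[\max_a\big\{as_i+\mathbb E[U_{i+1}^{ADP}(x-a,s_{i+1})\mid F_{i,i+1}]\big\}\ \Big|\ s_i\Big],\tag{10}$$

where $a$ ranges over the feasible actions.

Our instances have $C=1$, $N=2K$, and a common volatility $\sigma$. Initial prices equal $\beta\in(0,1)$ for the first $K$ maturities and $1$ for the last $K$. The correlation between maturities $i$ and $j$ is

$$\rho^{|\min\{i,K\}-\min\{j,K\}|},\qquad\rho:=\sqrt{1-1/K}.$$

Filling in the first season and emptying in the second earns $K(1-\beta)$ in expectation. No path earns more than $\sum_is_i$. Thus

$$K(1-\beta)\leqslant V\leqslant\mathrm{PIUB}\leqslant K(1+\beta),\tag{11}$$

and PIUB is nearly exact when $\beta$ is small.

**Theorem 6 (Penalties can hurt).** *On these instances the following hold.*

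*(a) For every $\sigma>0$ there is $c(\sigma)\in(0,1)$ such that $\mathrm{DUB}(U^{ADP})\geqslant c(\sigma)K\cdot\mathrm{PIUB}$ for all $K\geqslant2$ and $\beta\leqslant c(\sigma)$.*

*(b) For every $K\geqslant2$ and $\epsilon>0$, sufficiently large $\sigma$ and small $\beta$ give $\mathrm{DUB}(U^{ADP})\geqslant\big(\frac{K+1}{2}-\epsilon\big)\mathrm{PIUB}$.*

**Proof.** *The ADP value function.* All second-season contracts have the same martingale price. Backward induction in (10) gives $U_i^{ADP}(x,s_i)=\min\{x,N-i\}\,s_i$ for $i\geqslant K$. Define

$$m_i:=\mathsf e\big(\sigma\rho^{K-i}Z_i(i)\big)\quad(i\leqslant K),\qquad n_i:=\mathsf e\big(\sigma\rho^{K-i-1}Z_{i+1}(i)\big)\quad(i<K).$$

Then $m_K=s_K$, $n_i=\mathbb E[m_{i+1}\mid F_{i,i+1}]$, and $m_i=\mathbb E[n_i\mid s_i]$. Let $h_K:=0$ and $h_i:=s_i+\mathbb E\big[\mathbb E[h_{i+1}\mid F_{i,i+1}]\mid s_i\big]$, so that $\mathbb E\,h_i=(K-i)\beta$. We claim that

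$$\big|U_i^{ADP}(x,s_i)-(x+K-i)m_i\big|\leqslant h_i,\qquad0\leqslant x\leqslant i\leqslant K.\tag{12}$$

This holds for $i=K$. If it holds for $i+1$, the maximand in (10) differs from $(x-a+K-i-1)n_i$ by at most $s_i+\mathbb E[h_{i+1}\mid F_{i,i+1}]$. This linear expression is maximized by the feasible action $a=-1$. Conditioning on $s_i$ gives (12) for $i$.

*A path with foresight.* For an event $A\in\mathcal F_K$, use the path $x_i=1_A\min\{i,2K-i\}$. Its expected reward is at least $K\,\mathbb E[1_Am_K]-K\beta$. Its penalties after stage $K$ have mean zero. For $i\leqslant K$, the identity $\mathbb E\,p_i(0)=0$ and (12) give

$$\mathbb E\,p_i(x_i)=\mathbb E\big[1_A(p_i(i)-p_i(0))\big]\leqslant i\,\mathbb E\big[1_A(m_i-n_{i-1})\big]+4(K-i)\beta.$$

Define

$$X:=\sum_{i=0}^{K-1}(i+1)\,n_i-\sum_{i=1}^{K-1}i\,m_i.$$

Choosing $A=\{X>0\}$ yields

$$\mathrm{DUB}(U^{ADP})\geqslant\mathbb E\,X^+-2K^2\beta.\tag{13}$$

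*The terms of $X$.* List $n_0,m_1,n_1,\ldots,m_{K-1},n_{K-1}$ as $\Lambda_0,\ldots,\Lambda_{2K-2}$. For $j\leqslant l\leqslant K$ and $t\leqslant u$,

$$\operatorname{Cov}\big(\rho^{K-j}Z_j(t),\,\rho^{K-l}Z_l(u)\big)=\rho^{2(K-j)}t=\operatorname{Var}\big(\rho^{K-j}Z_j(t)\big).$$

Hence the consecutive ratios in this list are independent lognormal variables with mean one. Since $(1-1/K)^{K-1}>1/3$, for $1\leqslant i<K$ we have

$$
\begin{aligned}
\operatorname{Var}\log(m_i/n_{i-1})&=\sigma^2\rho^{2(K-i)}\in[\sigma^2/3,\ \sigma^2],\\
\operatorname{Var}\log(n_i/m_i)&=\sigma^2\rho^{2(K-i-1)}\,i/K\in[\sigma^2i/(3K),\ \sigma^2].
\end{aligned}\tag{14}
$$

Let $Q_i$ have density $n_i=\Lambda_{2i}$. Consider the ratios that lead away from position $2i$, namely $\Lambda_{u+1}/\Lambda_u$ for $u\geqslant2i$ and $\Lambda_{u-1}/\Lambda_u$ for $u\leqslant2i$. Under $Q_i$ they are independent lognormal variables with mean one and the log-variances in (14).

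For $\gamma\in(0,1)$, the events $E_i:=\{\sum_{u\neq2i}\Lambda_u\leqslant\gamma n_i\}$ are disjoint. On $E_i$ we have $X\geqslant(i+1-\gamma K)n_i$. Therefore

$$\mathbb E\,X^+\geqslant\sum_{i=0}^{K-1}(i+1-\gamma K)^+\,Q_i(E_i).\tag{15}$$

(a) Take $\gamma=1/4$ and $K/2\leqslant i<K$. On each nonempty side of position $2i$, write the sum of the terms $\Lambda_u/n_i$ as $YS$, where $Y$ is the first ratio. Under $Q_i$, the variables $Y$ and $S$ are independent, and so are the two sides.

A lognormal variable with mean one and log-variance $v$ has expected square root $e^{-v/8}$. By (14), any two consecutive ratios have total log-variance at least $\sigma^2/3$. Subadditivity of the square root gives

$$\mathbb E_{Q_i}\sqrt S\leqslant\sum_{\ell\geqslant0}e^{-\sigma^2\lfloor\ell/2\rfloor/24}=:b<\infty.$$

Thus $Q_i(S\leqslant4b^2)\geqslant1/2$. The log-variance of $Y$ lies in $[\sigma^2/6,\sigma^2]$, so $Q_i(Y\leqslant1/(32b^2))\geqslant\kappa$ for some $\kappa\in(0,1)$ that depends only on $\sigma$. Each side is therefore at most $1/8$ with probability at least $\kappa/2$, and $Q_i(E_i)\geqslant\kappa^2/4$.

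There are at least $K/3$ such indices $i$, each with a coefficient of at least $K/4$ in (15). Hence $\mathbb E\,X^+\geqslant\kappa^2K^2/48$. Set $c(\sigma):=\kappa^2/192$. For $\beta\leqslant c(\sigma)$, (13) gives $\mathrm{DUB}(U^{ADP})\geqslant2c(\sigma)K^2$, while (11) gives $\mathrm{PIUB}\leqslant2K$.

(b) Fix $K$ and $\gamma$. As $\sigma\to\infty$, every ratio leading away from position $2i$ tends to zero in $Q_i$-probability, so $Q_i(E_i)\to1$. Letting $\gamma\to0$ in (15) gives $\liminf_{\sigma\to\infty}\mathbb E\,X^+\geqslant K(K+1)/2$. The claim follows from (11) and (13). □

Reporting the smaller of DUB and PIUB avoids the failure in Theorem 6. It does not avoid Theorems 2-5, because these cover $U=0$.

## 7. Conclusions

For frictionless storage with equal capacities and independent returns, the best guarantee that holds over all horizons for dual bounds built on $k$ preselected futures prices is exactly $1+(K-1)/k$. Averaging short-window value functions attains it. In the Black model, the best possible excess over one is within a factor of three of $(K-1)/k$. With unrestricted withdrawal, neither preselected continuous statistics nor tailored log-linear factors remove the need for order $K$ variables. The number of price variables needed is thus governed by the time to fill the facility, and Theorem 3 shows that it can be large even when the curve has only two factors.

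These are worst-case results. Theorems 5 and 6(b), and the limiting constants in Theorem 3, use large volatilities, and the constant in Theorem 6(a) is very small at market volatilities. Our examples therefore do not contradict the tight bounds computed in [5]. They show that this tightness depends on the instances.

Two gaps remain in the Black model with evenly spaced maturities: the exact constant for retained maturities, and the order of the ratio for tailored factors, which for $k\leqslant K$ lies between $\sqrt{K/k}$ and $K/k$.
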